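# Long Directed Cycle in Deterministic $O^*((2+\varepsilon)^k)$ Time via Cycle Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Long Directed Cycle problem asks for a cycle of length at least $k$ in a directed graph. It is a basic problem of parameterized complexity, and it appears as the first step of recent algorithms for kidney exchange. A cycle of length exactly $k$ can be found in randomized $O^*(2^k)$ time. For length at least $k$, every solution may be much larger than the parameter, and the best published base has been $4$ since 2016. In this paper, we show that for every fixed $\varepsilon>0$, a shortest cycle of length at least $k$ can be found deterministically in $O^*((2+\varepsilon)^k)$ time. A randomized version has the same running time and uses polynomial space. The degree of the polynomial factor depends on $\varepsilon$, and our proof gives no explicit bound on it. The main tool is a structural theorem showing that a gap in the cycle lengths of a digraph forces a longer cycle to split into parts that can be searched for independently.

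## 1 Introduction

In a kidney exchange, each vertex of a directed graph is a patient with a willing but incompatible donor, and a directed cycle is a group of transplants that can be carried out together. The aim is to help at least $t$ patients. A chain of donations can be stopped after exactly $t$ transplants, but a cycle must be taken whole. The smallest solution may therefore overshoot the target.

Tian and Xiao [2026] point out that this overshoot is why known algorithms have $2t$ in the exponent where one would expect $t$. The difficulty is already present for a single cycle. The first step of their algorithm asks whether one cycle within the length cap covers at least $t$ patients. It is answered by solving the following problem with $k=t$.

> **Long Directed Cycle (LDC)**
>
> **Input:** A directed graph $G$ without self-loops and an integer $k\ge2$.
>
> **Output:** A shortest cycle among the cycles of length at least $k$, or the answer that there is none.

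The usual decision version asks only whether such a cycle exists. Even that version contains Directed $k$-Path: add a vertex joined in both directions to all others, and ask for a cycle of length at least $k+1$. The question is whether the overshoot makes LDC exponentially more expensive than finding a pattern with exactly $k$ vertices.

### 1.1 Related Work

Gabow and Nie [2008] solved LDC in $O^*(k^{O(k)})$ time. Representative sets give a deterministic bound of $O^*(6.75^{k+o(k)})$ [Fomin et al., 2016], which is the subroutine used by Tian and Xiao. This was later improved to $O^*(4.884^k)$ [Fomin et al., 2018].

The closest earlier work is by Zehavi [2016]. She reduced LDC to finding paths on at most $2k$ vertices, together with a partitioning step of cost $4^k$. This gives randomized time $O^*(4^k)$. With the path algorithm of Nederlof [2025], it gives deterministic time $O^*(4^{k+o(k)})$. Both parts of her reduction have base $4$.

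For Directed $k$-Path, the best published bounds known to us are $O^*(2^k)$ with randomization [Williams, 2009] and $O^*(2^{k+o(k)})$ without it [Nederlof, 2025].

In undirected graphs, the bounds for long cycles already match those for paths. Eiben et al. [2024] obtained $O^*(1.66^k)$, and Ajaykrishnan et al. [2026] derived subexponential time from a recent tensor contraction bound. Both methods reverse cycles, which is impossible in a digraph. On the structural side, Friedman and Krivelevich [2021] showed that cycle lengths in undirected expanders are well distributed.

### 1.2 Our Contribution and Method

We give a *deterministic algorithm for LDC with running time $O^*((2+\varepsilon)^k)$ for every fixed $\varepsilon>0$* (Theorem 1), and a randomized version that uses polynomial space (Theorem 3). Up to $\varepsilon$, this matches the above bounds for Directed $k$-Path. The degree of the polynomial factor depends on $\varepsilon$ through a compactness argument and is not explicit.

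Let $C$ be an optimal cycle, of length $L$. If $L$ is noticeably larger than $k$, then $G$ has no cycle with length in the wide range $[k,L)$. We use this gap as follows.

When $L=O(k)$, we cut $C$ into a constant number of segments. After a small set of vertices is put aside, the segments can be divided into groups, each with not much more than $k$ vertices, so that replacement paths for different groups cannot meet (Theorem 2). Each group is then found separately, and the costs add instead of multiplying. When $L/k$ is large, a direct argument reduces the problem to shortest paths.

The main work is in Theorem 2. If no such division exists, a large portion of $C$ is an expander with respect to short paths. We show that an expanding portion contains cycles of every approximate length up to its full size, which contradicts the gap.

Several standard ideas enter the proof: expander decomposition, the divisible sandpile [Levine and Peres, 2009], small fingerprints in a union bound [Kleitman and Winston, 1982], and depth-first search in pseudorandom digraphs [Ben-Eliezer et al., 2012].

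## 2 Preliminaries

Let $G$ be a digraph on $n$ vertices. Paths and cycles are directed and simple, and their *length* is their number of edges. We write $O^*(f(k))$ for $f(k)n^{O(1)}$, where the exponent may depend on fixed constants such as $\varepsilon$.

For a cycle $C=v_0v_1\cdots v_{L-1}v_0$, indices are read modulo $L$. An *ear* is a path whose two distinct ends are on $C$ and whose inner vertices are not. An edge of $C$ counts as an ear. Every path between two vertices of $C$ is a concatenation of ears.

**Algorithmic tools.** We use the following two known results.

**Lemma 1** ([Fomin et al., 2016])**.** *Given $p$ and $q$, one can list in time $O^*\big(\binom{p+q}{p}2^{o(p+q)}\big)$ a family of vertex sets with the following property. For all disjoint $W,W'$ with $|W|\le p$ and $|W'|\le q$, some member contains $W$ and avoids $W'$.*

In the *linkage problem*, we are given triples $(x_i,y_i,d_i)$. We seek vertex-disjoint paths such that the $i$-th runs from $x_i$ to $y_i$ and has exactly $d_i$ vertices.

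**Lemma 2.** *Let $d=\sum_i d_i$. The linkage problem can be solved deterministically in $O^*(2^{d+o(d)})$ time, and by a randomized algorithm in $O^*(2^d)$ time and polynomial space.*

*Proof.* Give each vertex a variable. Over all tuples of walks with the prescribed ends and sizes, sum the product of the variables visited. Extending the walks one vertex at a time gives a monotone circuit of polynomial size in which every product gate has a variable as one input. Linkages correspond to its multilinear monomials. These can be detected within the stated bounds by [Nederlof, 2025, Theorem 1.2] and [Koutis and Williams, 2016], respectively. We recover the paths by fixing the vertex at one position at a time. ∎

We also need a depth-first search argument of Ben-Eliezer et al. [2012].

**Lemma 3.** *Suppose a digraph has more than $4w$ vertices, and has an edge from $X$ to $X'$ for all disjoint sets $X,X'$ of $w$ vertices. Then some cycle misses at most $4w$ vertices.*

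*Proof.* At some moment of a depth-first search, the finished and the unvisited vertices are equally many. No edge goes from the former to the latter, so both sets have fewer than $w$ vertices. The stack is then a path missing fewer than $2w$ vertices. Close it by an edge from its last $w$ vertices to its first $w$ vertices. ∎

## 3 A Deterministic Algorithm

This section proves our main result.

**Theorem 1.** *For every fixed $\varepsilon>0$, LDC can be solved deterministically in $(2+\varepsilon)^k n^{O_\varepsilon(1)}$ time.*

The algorithm searches for the following structure.

**Definition 1** (Separation)**.** Let $C$ be a cycle of length $L\ge r$. For $1\le i\le r$, its $i$-th *segment* consists of the vertices $v_j$ with $\lfloor(i-1)L/r\rfloor\le j<\lfloor iL/r\rfloor$. An *$(r,k,\delta)$-separation* of $C$ is a coloring of the segments by $\{0,1,\dots,r\}$ together with a vertex set $W$ such that:

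1. $|W|\le\delta L$, and $W\cap V(C)$ is the union of the segments of color $0$;
2. the segments of each color have at most $k+\delta L$ vertices in total;
3. for $1\le i<j$, the graph $G-W$ has no path of length at most $2L/r$ from a segment of color $i$ to a segment of color $j$.

**Theorem 2.** *For every $\delta\in(0,1)$ there is an integer $r$ with the following property. Let $C$ be a cycle of length $L\ge r$ in a digraph $G$, and let $k\ge\delta L$. If $G$ has no cycle with length in $[k,k+\delta L]$, then $C$ has an $(r,k,\delta)$-separation.*

For example, if $C$ is Hamiltonian, then deleting at most $\delta n$ vertices leaves only strong components with at most $k+\delta n$ vertices.

Section 3.1 handles optimal cycles that are much longer than $k$. Sections 3.2 and 3.3 study a continuous model of a cycle with short ears. Section 3.4 deduces Theorem 2, and Section 3.5 assembles the algorithm.

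### 3.1 Very Long Cycles

In this subsection, $C$ is a shortest cycle of length at least $k$, and $L$ is its length. Fix an integer $N\ge2$ and assume that $k\ge N^2$ and $L>8Nk$. Let $s=\lfloor k/N^2\rfloor$.

Consider an ear of length $\ell$ from $v_i$ to $v_j$, and let $d$ be the distance from $v_j$ to $v_i$ along $C$. The ear closes a cycle of length $\ell+d$, so either $\ell+d<k$ or $\ell+d\ge L$. Its *displacement* is $-d$ in the first case and $L-d$ in the second. The displacement is congruent to $j-i$ modulo $L$, is greater than $-k$, and is at most $\ell$.

The *hits* of a path are its vertices on $C$. For a path starting at $v_i$, we give its hits integer *coordinates* by starting from $i$ and adding displacements. On a path of length at most $s$:

$(*)$ The coordinate falls by less than $k$ from one hit to the next, and no hit exceeds an earlier hit by more than $s$.

A *rival* of a subpath of $C$ of length $\ell\le s$ is a path with the same ends and length at most $\ell$. Its total displacement is either $\ell$ or at most $\ell-L$. In the second case we call it *winding*.

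**Lemma 4.** *There are a subpath $P$ of $C$ of length $k$ and a set $W$ of at most $8k/N$ vertices outside $P$ such that no subpath of $P$ of length at most $s$ has a winding rival in $G-W$.*

*Proof.* Suppose not. We construct a cycle with length in $[k,L)$.

A *crossing* of an integer interval $[x,y]$ is a path of length at most $s$ whose coordinates start in $[y,y+k)$, end in $(x-k,x]$, and otherwise lie in $(x,y)$. We claim that if $y-x\le L-5k$, then every set $W$ of at most $8k/N$ vertices is avoided by some crossing.

Take $P=v_{y+3k}\cdots v_{y+4k}$. By assumption, some subpath of $P$ has a winding rival avoiding $W\setminus V(P)$. Its coordinates start above $y$ and end below $x$. Take its first hit with coordinate at most $x$, and the last earlier hit with coordinate at least $y$. The part between them is a crossing. Its coordinates show that it avoids $P$, so it avoids all of $W$. This proves the claim.

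Let $g=\lfloor k/N\rfloor$, and let $c_i=-\lfloor iL/(2N)\rfloor$ for $0\le i\le2N$. Consecutive $c_i$ are at least $4k$ apart. For $j=0,\dots,N-1$ we choose two crossings $D_j,D'_j$ of $[c_{2j+2}-k,\,c_{2j}+k]$, an interval of length at most $L-5k$.

Among the crossings that avoid all previously chosen ones, choose $D_j$ and an ear of it from coordinate $a$ to coordinate $b$ so that $a\ge c_{2j+1}>b$ and $a-b$ is maximum. Then choose $D'_j$ to avoid the previous crossings, $D_j$, and all $v_i$ with $i\in[b-g,b+g]\cup[a-s,a]$. At most $2N(s+1)+2g+1\le8k/N$ vertices are forbidden, so the claim applies.

The path $D'_j$ has an ear from some $a'>b+g$ to a coordinate below $b-g$. Since $s\le g$, all its later hits stay below $b-g$. By the maximality of $a-b$ we cannot have $a'>a$, so $a'<a-s$. By $(*)$, the hits of $D_j$ before $b$ are at least $a-s$. We can therefore follow $D_j$ to $b$, follow $C$ from $b$ to $a'$, and continue on $D'_j$ without repeating a vertex. This switch uses at least $g+1$ edges of $C$.

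We also switch from $D'_j$ to $D_{j+1}$ near $c=c_{2j+2}$. Here $D_N$ means $D_0$ with coordinates lowered by $L$. By $(*)$, $D'_j$ has a hit in $[c-k,c)$ and $D_{j+1}$ has a hit in $[c,c+k)$. Hence, in this range, some hit of $D'_j$ is followed along $C$ by a hit of $D_{j+1}$ with no hit of either in between. We use that subpath of $C$.

Each of the $2N$ switches lies within distance $k$ of its own $c_i$. By $(*)$, each crossing meets its two switches in the required order, and the part used between them stays away from all other switches. We obtain a cycle whose length is at least $N(g+1)>k$ and at most $2N(s+2k)<L$, a contradiction. ∎

**Lemma 5.** *If $k\ge N^2$ and $L>8Nk$, an optimal cycle can be found in $2^{O(k\log N/N)}n^{O(N^2)}$ time.*

*Proof.* Let $P=v_0\cdots v_k$ and $W$ be as in Lemma 4. Divide $P$ into at most $2N^2$ subpaths of length at most $s$, and enumerate their ends. By Lemma 1, enumerate a set $Y$ that contains $W$ and avoids $P$. Join consecutive ends by shortest paths in $G-Y$, and call the resulting walk $P'$.

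For the correct choices, these paths are rivals that are not winding. Each has displacement equal to the length of the subpath it replaces, so each of its ears has displacement equal to its length. Thus $P'$ has length $k$, and if it is on $C$ after $t$ steps, then it is at $v_t$.

Suppose $P'$ repeats a vertex. That vertex is outside $C$. Shortcutting there gives an ear from $v_i$ to $v_j$ of length less than $j-i$, where $0\le i<j\le k$. This ear closes a cycle with length in $[L-k,L)$, which is impossible.

So $P'$ is a path that avoids $V(C)\setminus V(P)$. A shortest path from $v_k$ to $v_0$ avoiding its inner vertices completes it to a cycle with length in $[k,L]$. ∎

### 3.2 Jumps, Flows and Expanding Sets

We now replace the cycle by the interval $[0,1]$, and its short ears by a closed set $J\subseteq[0,1]^2$ of *jumps*. Subsets of $[0,1]$ are Borel, and $|S|$ denotes Lebesgue measure.

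A *tour* is a finite cyclic sequence of pairwise disjoint intervals $[b_i,a_i]$, with $b_i<a_i$, such that every $(a_i,b_{i+1})$ is a jump. Its *length* is $\sum_i(a_i-b_i)$.

For $F\subseteq[0,1]^2$, let $\kappa(F)$ be the supremum of the masses of measures on $J\cap F$ whose two marginals are at most Lebesgue measure. Write $\kappa(S,T)=\kappa(S\times T)$. The function $\kappa$ is countably subadditive. Removing the pairs with a coordinate in a set $Y$ lowers it by at most $2|Y|$.

**Definition 2** (Expanding Set)**.** A set $H$ with $|H|>0$ is *expanding* if there is $c\in(0,1]$ such that
$$\kappa(S,H\setminus S)\ge c\min(|S|,|H\setminus S|)\qquad\text{for all }S\subseteq H.$$

This condition is unchanged when all jumps are reversed. Each lemma below therefore has a reversed version.

A *trail* is a finite sequence of points in which consecutive pairs are jumps. A *flow* is a finite measure on trails under which, for every null set, almost no trail meets that set. The first and last points of a flow have densities. We call the sets where these are positive its *start set* and *end set*. Statements about the trails of a flow are meant almost everywhere.

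Restricting a flow, scaling it, or taking subtrails gives a flow. We also use two further operations.

- *Gluing.* If the end set of one flow lies in the start set of another, we can extend each trail of the first by a trail of the second, conditioned on its first point. The result is a flow. We can extend backwards in the same way.
- *Exhaustion.* Among the flows whose trails have a given property, a countable weighted sum gives one whose end set contains all the others up to null sets.

We say that $S$ *reaches* $T$ *via* $X$ if some nonzero flow consists of trails with at least one jump that start in $S$, end in $T$, and have all inner points in $X$.

A jump $(a,b)$ is *flexible* if each of its neighborhoods contains a jump departing left of $a$ and a jump departing right of $a$.

**Lemma 6.** *The trails of a flow use only flexible jumps. Given a trail of flexible jumps, prescribe at each inner point whether the arrival should be strictly left or strictly right of the departure. Then there are jumps, arbitrarily close to the original ones, that satisfy these prescriptions.*

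*Proof.* If $(a,b)$ is not flexible, then $a$ is the smallest or largest first coordinate of a jump in some closed rational box. There are only countably many such values, which proves the first statement.

For the second, perturb the jumps from last to first. Move the departure at an inner point $x$ to the right if the arrival must be left of it, and to the left otherwise. Then perturb the preceding jump so little that its arrival is nearer to $x$ than this departure is. ∎

For the rest of this subsection, fix an expanding set $H$ with constant $c$. We first route almost all of $H$ to a given target.

**Lemma 7.** *For every $z>0$ there are $\zeta>0$ and integers $m,K\ge1$ with the following property. Let $|Y|\le\zeta$, and let $S_1\subseteq H\setminus Y$ have measure at least $z$. Then $S_1$ extends to disjoint sets $S_1,\dots,S_m\subseteq H\setminus Y$, called levels, whose union $U$ satisfies $|H\setminus U|\le z$. Moreover, there is a flow such that:*

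- *its first density is $1$ on $U$ and $0$ elsewhere;*
- *its trails stay in $U$, strictly decrease in level, and end in $S_1$;*
- *the trails meeting any set $E$ have mass at most $K|E|$.*

*Proof.* Let $\zeta=cz/8$ and $U_j=S_1\cup\dots\cup S_j$. While $|H\setminus U_j|>z$, expansion gives a measure of mass at least $cz/2$ on jumps from $H\setminus U_j$ to $U_j$. We may take it to avoid $Y$ and to have marginal densities at most $1$. Let $S_{j+1}$ be the set where its first density is at least $cz/4$. Then $|S_{j+1}|\ge cz/4$, so $m=1+\lceil4/(cz)\rceil$ levels suffice, some possibly empty.

From a point of $S_{j+1}$, jump according to the conditional distribution of this measure. This step turns density $1$ on $S_{j+1}$ into density at most $4/(cz)$. By downward induction on the level, the density of visits is at most $(1+4/(cz))^m$. ∎

The next lemma finds a small set whose points can be entered and left without passing through that set again.

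**Lemma 8.** *For every $\zeta>0$ there are disjoint $A,B\subseteq H$ with $0<|A|\le\zeta$ and $|B|\ge|H|/2$ such that any two subsets of $A\cup B$ of positive measure reach each other via $H\setminus A$.*

*Proof.* Choose $A_0\subseteq H$ with $0<|A_0|\le\zeta$ and $a:=|A_0|/c<|H|/4$. Let $X=H\setminus A_0$. Call $S\subseteq X$ a *trap* if $\kappa(S,X\setminus S)=0$. A trap satisfies $\kappa(S,H\setminus S)\le|A_0|$. It is therefore either *small*, with $|S|\le a$, or *large*, with $|H\setminus S|\le a$.

Countable unions and intersections of traps are traps. Since $a<|H|/4$, a union of two small traps is small, and an intersection of two large traps is large. Hence, up to null sets, there are a largest small trap and a smallest large trap. Let $B$ be the latter minus the former. Then $|B|\ge|H|/2$.

Let $S\subseteq B$ have positive measure. Consider the largest end set of a flow that starts in $S$ and stays in $X$, allowing trails with no jump. By gluing, this set is a trap. It contains $S$, so it is large and contains $B$. Thus any two subsets of $B$ of positive measure reach each other via $X$, since we may shrink them to be disjoint. The same argument with $A_0=\emptyset$ shows that any two subsets of $H$ of positive measure reach each other via $H$.

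Take a nonzero flow in $H$ from $B$ to $A_0$, stop it at the first visit to $A_0$, and let $A_1$ be its end set. Take a nonzero flow in $H$ from $A_1$ to $B$, keep only the part from the last visit to $A_1$, and let $A\subseteq A_1$ be its start set. Every subset of $A$ of positive measure now reaches $B$, and is reached from $B$, via $H\setminus A$. Gluing with flows between subsets of $B$ finishes the proof. ∎

A distribution can also be spread out while passing through only a set of small measure.

**Lemma 9.** *Let $A,B$ be as in Lemma 8, let $0<z<|H|/2$, and let $f$ be a probability density on $A\cup B$. There is a flow with first density $f$ and last density at most $2/z$ with the following properties. Its trails have at least one jump, their points after the first lie in $H\setminus A$, and their inner points lie in a set of measure at most $z$.*

*Proof.* Consider flows whose trails have at least one jump and lie in $H\setminus A$ after the first point. Require that the first density be at most $f$, that the last density $g$ be at most $2/z$, and that all inner points lie in $F=\{g\ge1/z\}$. Note that $|F|\le z$. Increasing limits preserve these conditions, so Zorn's lemma gives a maximal such flow.

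Suppose its mass is less than $1$. The set where its first density is below $f$ reaches $B\setminus F$ via $H\setminus A$. Stop each of these new trails at its first non-initial point outside $F$. After restricting and scaling, the new flow is nonzero, its first density fits under the unused part of $f$, and its last density is at most $1/z$. Adding it contradicts maximality. ∎

We combine these lemmas into a device in which many different starting points lead to one well-spread endpoint.

**Lemma 10.** *Let $0<z<|H|/2$, $\zeta>0$, and let $Q$ be a positive integer. There are pairwise disjoint sets $O^+,O^-,Z$, each a finite union of closed intervals, with $|Z|\le7z$ and $|O|\le\zeta$ for $O=O^+\cup O^-$. There is also an absolutely continuous probability measure $\lambda^+$ on $O^+$, with the following objects.*

1. *An **entry** flow of mass $1$. It starts in $H\setminus O$ with density at most $4/z$, has its inner points in $Z$, and ends with distribution at most $2\lambda^+$.*
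2. *$Q$ jointly distributed random trails, the **exits**, each distributed as a flow and with inner points in $Z$. They have a common last point $y\in H\setminus O$ of density at most $4/z$. Their first points $\ell_1,\dots,\ell_Q$ lie, respectively, in $Q$ fixed disjoint intervals, and $\lambda^+$ is the average of their distributions.*

*The same holds for the reversed jumps, with a measure $\lambda^-$ on $O^-$.*

*Proof.* Apply Lemma 8 with $\zeta/2$, and split $A$ into sets $A^+,A^-$ of positive measure. Choose disjoint intervals $I_1,\dots,I_Q$ that each meet $A^+$ in positive measure. By exhaustion, for each $i$ there is a flow from $A^+\cap I_i$ via $H\setminus A$ with end set $B$. Pick $x$ uniformly in $B$, and from each of these flows pick a trail conditioned to end at $x$.

The sample space is a countable union of events, on each of which all points of the $Q$ trails lie in a fixed set of measure at most $z$. To see this, fix the number of points and then a short rational interval around each. Condition on one such event of positive probability.

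Apply Lemma 9 to the resulting density of $x$, and extend all $Q$ trails by the same trail from that flow. Their inner points now lie in a subset of $H\setminus A$ of measure at most $2z$.

By inner regularity, with probability at least $1/2$ the first points, the inner points and the last point lie in fixed compact subsets of $A^+$, of this small set, and of $H\setminus A$, respectively. Conditioning on this event defines the exits and $\lambda^+$. For the entry, apply the reversed Lemma 9 to $\lambda^+$ and condition in the same way.

Repeat the construction with $A^-$ and reversed jumps. The measures $\lambda^\pm$ are carried by disjoint compact subsets of $A$. All other points used lie in a compact subset of $H\setminus A$, and the inner points lie in a compact subset of it of measure at most $6z$. Sufficiently small neighborhoods give $O^+$, $O^-$ and $Z$. ∎

### 3.3 Tours in Expanding Sets

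The following lemma is the core of the paper.

**Lemma 11.** *If $H$ is expanding and $0<h<h'\le|H|$, then some tour has length in $(h,h')$.*

We first cover most of $H$ by many short chains of intervals. We then give up a sparse random set of intervals and use the freed space to join most of the remaining chains. Lemma 10 makes the union bound for this last step small enough.

*Proof.* Choose constants in the following order.

- Take $z>0$ with $40z<h'-h$, and take $\zeta_1,m,K$ from Lemma 7 for $z/8$.
- Take an integer $\Lambda\ge3\cdot2^m/z$, and let $p=z/(m\Lambda)$.
- Take an integer $T\ge48K^2/p$, and let $z'=pz/(16T)$.
- Take $\zeta_2,m',K'$ from Lemma 7 for $z'/2$, and let $\gamma=z'/(2m'K')$.
- Take an integer $Q\ge2$ with
$$\frac{4T}{Q}\ln\frac{eQ}{2}<\gamma p^{m'}.\tag{1}$$

Apply Lemma 10 with $z$, $Q$ and $\zeta=\min(\zeta_1,\zeta_2,z)$.

**Step 1: Outgoing and incoming flows.** The first density of the entry is at least $1/2$ on a set of measure at least $z/8$. Apply Lemma 7 with this set as $S_1$ and with $Y=O$. Glue the entry to the resulting flow, and erase loops so that each trail has distinct points. We call this the *outgoing flow*.

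Its first density is $1$ on a set $U^+$ with $|H\setminus U^+|\le z/8$. Its last point has distribution at most $4K\lambda^+$, and no earlier point lies in $O$. Its points outside $Z\cup O$ strictly decrease in level.

The reversed construction gives an *incoming flow* from $O^-$ to a set $U^-$, with its own levels. These strictly increase along the points outside $Z\cup O$.

Give level $\infty$ to the points outside $U^+$ or $U^-$, respectively. Approximate the two level functions by step functions that agree with them outside a set $E$ with $|E|\le p/K$. Let $\Omega$ be the set of points of $(0,1)\setminus(Z\cup O)$ where both step functions are finite, with their breakpoints removed. Then $\Omega$ is a finite union of open intervals, both step functions are constant on each of them, and
$$|\Omega|\ge|H|-10z.$$

A trail is *clean* if its points outside $Z\cup O$ avoid $E$. In each of the two flows, the trails that are not clean have mass at most $p$.

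**Step 2: Sampling trails.** Let $M$ be a sufficiently large multiple of $\Lambda Q$. Terms written $O(1)$ below do not depend on $M$. Divide $[0,1]$ into equal *bins* numbered $1,\dots,M$.

In each bin $\beta$, choose uniform points $u_\beta$ and $v_\beta$. If $u_\beta\in U^+$, sample an outgoing trail starting there. If $v_\beta\in U^-$, sample an incoming trail ending there. These $2M$ experiments are independent.

Also divide $[0,1]$ into $TM$ consecutive intervals of equal $\lambda^+$-measure, the *out-cells*. Define *in-cells* in the same way from $\lambda^-$. The *gate* of an outgoing trail is the out-cell just right of the one containing its last point. The gate of an incoming trail is the in-cell just left of the one containing its first point. In both cases the two cells together form the *window* of the trail.

A bin is *good* if:

- it and its two neighbors lie in $\Omega$;
- both its trails exist and are clean;
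- their windows exist, lie in $O^+$ and $O^-$ respectively, and share no cell with another window of the same kind.

Among the bins meeting $\Omega$, the first condition excludes $O(1)$. The second excludes at most $4pM$ more in expectation.

For the third condition, only $O(1)$ out-cells are not contained in $O^+$, since each such cell contains a boundary point of $O^+$. Each out-cell receives at most $4K/T$ trails in expectation. By independence, the expected number of ordered pairs of trails ending in equal or adjacent out-cells is at most $3TM(4K/T)^2\le pM$. In-cells behave in the same way.

We can therefore fix a sample in which at most $7pM$ bins meet $\Omega$ without being good. We may also require the following almost sure properties. The trails are pairwise disjoint and use flexible jumps. They and the sampled points avoid the endpoints of bins, cells and components of $\Omega$. No trail contains a sampled point other than its own.

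**Step 3: Building chains.** Mark every $\Lambda$-th bin. Then apply the following rule exhaustively. If $\beta$ is marked and $\beta+1$ is good, take the incoming trail of $\beta+1$, and mark the bin of each of its points in $\Omega$ other than the last.

These points have distinct incoming levels, all smaller than the step value on $\beta$ and $\beta+1$. By induction on that value, each initial mark causes at most $2^m$ marks, including itself.

For every marked bin $\beta$, delete $[u_{\beta-1},v_{\beta+1}]$ from $\Omega$, using $0$ or $1$ when a neighbor is missing. Call the remainder $\Phi$. We deleted measure at most $3\cdot2^m/\Lambda\le z$, so $|\Phi|\ge|H|-11z$. Each component of $\Phi$ has length at most $\Lambda/M$.

For a good bin $\beta$, *keep* its incoming trail if $v_\beta$ is the left end of a component of $\Phi$. Keep its outgoing trail if $u_\beta$ is the right end of a component. By the marking rule, a kept incoming trail meets the closure of $\Phi$ only at its last point. At most $14pM+O(1)$ component ends have no kept trail.

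Cut the components of $\Phi$ at all points of kept outgoing trails that lie in $\Phi$. The resulting closed intervals are the *pieces*. If the right end of a piece lies on a kept outgoing trail, follow that trail to its next point in $\Phi$. The piece starting there is the *successor*. If there is no such point, the trail continues to $O^+$.

A piece has at most one predecessor, and the outgoing step function strictly decreases from a piece to its successor. So the pieces form disjoint *chains* of at most $m$ pieces. Each chain has length at most
$$m\Lambda/M=z/(pM).\tag{2}$$

A chain is *complete* if a kept incoming trail enters its first piece and a kept outgoing trail leaves its last piece. A complete chain has an in-gate and an out-gate, neither shared with another chain. Every incomplete chain has a component end with no kept trail, so there are at most $15pM$ incomplete chains. By (2), the complete chains have total length at least $|H|-26z$.

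**Step 4: Making room for connections.** *Vacate* each bin independently with probability $p$. Let $X$ be the union of $Z$ and the vacated bins, with $O$ removed.

**Claim.** With probability tending to $1$ as $M\to\infty$, every union of at least $pM$ out-cells reaches every union of at least $pM$ in-cells via $X$.

Let $\mathcal A$ be a set of $\alpha TM$ out-cells, where $\alpha\ge p/T$. Each of the $Q$ intervals in Lemma 10 has $\lambda^+$-measure $1/Q$, and $Q$ divides $TM$. Hence $\ell_1,\dots,\ell_Q$ almost surely lie in distinct cells. The number of them in cells of $\mathcal A$ has mean $\alpha Q$ and is at most $Q$. It is therefore at least $\alpha Q/2$ with probability at least $\alpha/2$.

Let $g=2TM/Q$, and draw $g$ cells uniformly and independently from $\mathcal A$. On the event just described, each draw contains some $\ell_i$ with probability at least $1/g$. By averaging, there is a set $\mathcal A'\subseteq\mathcal A$ of at most $g$ cells that contains some $\ell_i$ with probability at least $p/(4T)$. Call any set of at most $g$ cells with this property a *fingerprint*.

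The exits that start in a fingerprint give a flow with some end set $R\subseteq H\setminus O$. Since $y$ has density at most $4/z$, we have $|R|\ge z'$. In the same way, every set of at least $pM$ in-cells contains a fingerprint, which is entered by reversed exits from a set $R'\subseteq H\setminus O$ with $|R'|\ge z'$. There are at most $(eQ/2)^{2g}$ pairs of fingerprints.

Fix a pair. Lemma 7, with target $R'$ and $Y=O$, gives a flow from $R$ to $R'$ of mass at least $z'/2$ that avoids $O$. Its trails have at most $m'$ points, and those meeting any one bin have mass at most $K'/M$. We can thus greedily choose at least $\gamma M$ disjoint groups of at most $m'$ bins, each group containing a positive mass of whole trails.

If all bins of some group are vacated, gluing the exits at both ends gives the required flow via $X$. The probability that no group is vacated is at most $\exp(-\gamma p^{m'}M)$. The claim follows from (1) and a union bound over pairs of fingerprints.

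A chain meets at most $2m\Lambda$ bins. The expected total length of the chains meeting a vacated bin is therefore at most $2pm\Lambda=2z$. By Markov's inequality, we can fix an outcome in which the claim holds and this length is at most $4z$. The complete chains that avoid vacated bins have total length at least
$$|H|-30z>h+10z.$$

**Step 5: Closing the tour.** By (2), for large $M$ we can select some of these chains with total length in $(h+9z,h+10z)$. There are more than $9pM$ of them.

Form a digraph on the selected chains. Put an edge from one chain to another if the out-gate of the first reaches the in-gate of the second via $X$. By the claim, Lemma 3 applies with $w=\lceil pM\rceil\le2pM$. It gives a cycle that omits chains of total length at most $8z$.

For each edge of this cycle, choose a connecting trail and erase its loops. Each choice is made from a nonzero flow. We may therefore require flexible jumps, and avoid the finitely many points of earlier trails and the endpoints of cells.

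Add the interval from the end of each chain's outgoing trail to the start of its connector. Also add the interval from the end of that connector to the start of the next chain's incoming trail. These intervals lie in separate windows, so they are pairwise disjoint and have total length at most $|O|\le z$. They avoid the pieces in use, which lie in $\Omega$.

We now have a cyclic sequence of intervals linked by trails. The inner points of these links are distinct and lie outside all the intervals. Two of the intervals can meet only at a cut point of Step 3.

Apply Lemma 6 to every kept trail and every connector. At a cut point, put the departure left of the arrival, which separates the two adjacent pieces. At every other inner point, put the arrival left of the departure. If such a point is on a link in use, add the tiny interval between its arrival and departure.

For sufficiently small perturbations, the result is a tour. Its length lies in $(h,h+12z)\subseteq(h,h')$. ∎

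### 3.4 Separating a Cycle

When there is no large expanding set, we can order the interval so that jumps go in only one direction between its parts.

**Lemma 12.** *Suppose that no expanding set has measure greater than $h>0$, and let $0<\eta<1$. There are a step function $\chi:[0,1]\to\{1,\dots,q\}$ and a finite union $E$ of relatively open intervals, containing the breakpoints of $\chi$, such that:*

- *$|E|\le5\eta$, and each color has measure at most $h+2\eta$;*
- *no jump $(a,b)$ with $a,b\notin E$ has $\chi(a)<\chi(b)$.*

*Proof.* Let $t=\lceil\log_2(1/\eta)\rceil$ and $c=\eta/t$. We maintain an ordered partition, starting with the single part $[0,1]$. A part $P$ is *big* if $|P|>h+\eta$. A *split* of a big part is a pair $(S,P\setminus S)$ with
$$\kappa(S,P\setminus S)<c\min(|S|,|P\setminus S|).$$
Its *weight* is this minimum. While a split exists, choose one whose weight is at least half the supremum, and replace $P$ by $S$ and $P\setminus S$ in this order. A point lies on the smaller side at most $t$ times, so the weights sum to at most $t$.

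Suppose the process is infinite. Then there is an infinite decreasing sequence of big parts $P_j$, whose intersection $H$ has measure greater than $h$. Since $H$ is not expanding, some $S\subseteq H$ violates Definition 2 with constant $c$. For all large $j$, the pair $(S,P_j\setminus S)$ is then a split with weight bounded away from zero. This is impossible, because the chosen weights tend to zero.

So the process stops. No big part remains, since a big part with no split would be expanding. The pairs going from an earlier part to a later part have $\kappa$ at most $ct=\eta$.

Approximate the index of the part by a step function $\chi$ that differs from it on a set of measure at most $\eta$. Let $F$ be the closure of $\{(a,b):\chi(a)<\chi(b)\}$. Then $\kappa(F)\le3\eta$.

Divide $[0,1]$ into $d$ equal closed intervals. Form a bipartite graph joining $I$ to $I'$ when $I\times I'$ meets $J\cap F$. Suppose it has a matching of size at least $4\eta d$ for every $d$. Spread mass $1/d$ uniformly over each matched square and take a weak limit along a subsequence. The limit lies on the compact set $J\cap F$ and shows that $\kappa(F)\ge4\eta$, a contradiction.

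By König's theorem, for some $d$ the graph has a vertex cover of fewer than $4\eta d$ intervals. Let $E$ be a small open neighborhood of these intervals and of the breakpoints of $\chi$. ∎

We can now return to finite graphs.

*Proof of Theorem 2.* Suppose that for some $\delta$ there is a counterexample $(G,C,k)$ for every $r$. We suppress the dependence on $r$, and all limits are as $r\to\infty$. We have $k<L$, since otherwise a single color suffices. Pass to a subsequence on which $k/L\to h\ge\delta$.

Place $v_i$ at position $i/L$ for $0\le i<L$. Call an ear *short* if its length is at most $2L/r$. A *box* is a product of two relatively open rational intervals of $[0,1]$.

For a box, let $\sigma$ be the minimum number of vertices outside $C$ needed to meet every short ear whose pair of end positions lies in the box. Put $\sigma=\infty$ if this is impossible. Pass to a further subsequence on which $\sigma/L$ converges in $[0,\infty]$ for every box. A box is *light* if the limit is $0$. Let $J$ be the complement of the union of the light boxes. This set is closed.

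Consider a tour for $J$, and choose small disjoint rational neighborhoods of its endpoints. The box around each of its jumps is not light. For large $r$, we can therefore choose a short ear in each of these boxes in turn, avoiding the $o(L)$ inner vertices of the ears already chosen. Together with the subpaths of $C$ corresponding to the intervals of the tour, these ears form a cycle. Its length divided by $L$ can be made arbitrarily close to the length of the tour.

Hence no tour has length in $(h,h+\delta)$. By Lemma 11, no expanding set has measure greater than $h$.

Apply Lemma 12 with $\eta=\delta/6$. The set of pairs $(a,b)$ with $a,b\notin E$ and $\chi(a)<\chi(b)$ is compact and disjoint from $J$. It is covered by finitely many light boxes. So a set $W_0$ of $o(L)$ vertices outside $C$ meets every short ear with such end positions.

Give color $0$ to each segment whose interval of positions meets $E$. On every other segment $\chi$ is constant, and we use its value as the color. Let $W$ consist of $W_0$ and the segments of color $0$. For large $r$ we have $q\le r$ and
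$$|W|\le(5\eta+o(1))L\le\delta L.$$
Each positive color has at most $(h+2\eta+o(1))L\le k+\delta L$ vertices.

Finally, a path of length at most $2L/r$ in $G-W$ between vertices of $C$ consists of short ears, and none of these increases the color. We have found an $(r,k,\delta)$-separation, a contradiction. ∎

### 3.5 The Algorithm

*Proof of Theorem 1.* Choose $N$ so large that Lemma 5 takes $O^*(2^k)$ time. Choose $0<\delta\le1/(8N)$ so small that
$$(2e/\delta)^{8N\delta}\cdot2^{1+8N\delta}<2+\varepsilon,\tag{3}$$
and take $r$ from Theorem 2.

The algorithm produces candidates in three parts. It checks each candidate and returns the shortest one that is a cycle of length at least $k$. If there is none, it answers that no such cycle exists. It suffices to show that an optimal cycle is produced when one exists. Let $C$ be an optimal cycle and $L$ its length.

**Part 1: Small Parameters.** If $k<\max(N^2,r)$, enumerate all paths on $k$ vertices and close each by a shortest return path avoiding its inner vertices. This solves the instance in polynomial time. From now on, assume $k\ge\max(N^2,r)$.

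**Part 2: Very Long Cycles.** Run the algorithm of Lemma 5. It succeeds when $L>8Nk$.

**Part 3: Separated Cycles.** Suppose $L\le8Nk$, so that $k\ge\delta L$. If $L\le k+\delta L$, then $C$ has an $(r,k,\delta)$-separation with one color and $W=\emptyset$. Otherwise, $G$ has no cycle with length in $[k,k+\delta L]$, and Theorem 2 gives a separation.

We enumerate $L$, the first and last vertex of each segment, and the colorings that satisfy condition 2 of Definition 1. There are $n^{O(r)}$ choices. By Lemma 1, we also enumerate a set $Y$ that contains $W$ and avoids $V(C)\setminus W$.

For each color separately, we use Lemma 2 to find disjoint paths with the same ends and sizes as the segments of that color. We search in $G[Y]$ for color $0$, and in $G-Y$ for the other colors. For the correct choices, every call succeeds, because the segments themselves are a solution.

Paths of color $0$ are disjoint from all others by construction. Suppose that paths of colors $1\le i<j$ meet. Follow the first up to a common vertex, and the second from there. This walk has length at most $2L/r$, lies in $G-W$, and goes from a segment of color $i$ to a segment of color $j$. That contradicts condition 3.

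So all $r$ paths are disjoint. With the edges between consecutive segments, they form a cycle of length $L$.

Lemma 1 contributes a factor $O^*((2e/\delta)^{\delta L}2^{o(k)})$. Each call to Lemma 2 has $d\le k+\delta L\le(1+8N\delta)k$. By (3), the total time is $(2+\varepsilon)^k n^{O_\varepsilon(1)}$. ∎

## 4 Randomized Algorithm in Polynomial Space

Only Lemma 1 and the deterministic part of Lemma 2 need exponential space. Randomization replaces both.

**Theorem 3.** *For every fixed $\varepsilon>0$, LDC can be solved with success probability at least $2/3$ in $(2+\varepsilon)^k n^{O_\varepsilon(1)}$ time and polynomial space.*

*Proof.* Replace each use of Lemma 1, with parameters $p$ and $q$, by independent trials. In each trial, put every vertex in $Y$ with probability $p/(p+q)$. The set $Y$ has the required property with probability at least
$$\Big(\frac{p}{p+q}\Big)^p\Big(\frac{q}{p+q}\Big)^q\ge\Big(\frac{p}{e(p+q)}\Big)^p.$$
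Thus $O((e(p+q)/p)^p)$ trials give success probability at least $5/6$. This is the bound on $\binom{p+q}{p}$ used in Section 3.

Use the randomized part of Lemma 2, with polynomially many repetitions, so that all calls for a correct choice succeed with probability at least $5/6$. We process the choices one at a time and store only the shortest verified cycle. ∎

## 5 Conclusion and Discussion

We have shown that, for every fixed $\varepsilon>0$, a shortest directed cycle of length at least $k$ can be found in $O^*((2+\varepsilon)^k)$ time. In particular, this bound holds for the single-cycle test that opens the kidney exchange algorithm of Tian and Xiao [2026], for any cycle length cap.

The base $2$ comes only from Lemma 2. Every other exponential factor can be made smaller than $(1+\varepsilon)^k$ by the choice of $N$ and $\delta$. So if the linkage problem can be solved in $O^*(c^d)$ time for every fixed number of paths, with $c>1$, then LDC can be solved in $O^*((c+\varepsilon)^k)$ time.

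Our proof gives no explicit bound on the number $r$ of segments. A quantitative version of Theorem 2 would make the polynomial factor explicit.

The argument also does not cover long paths between prescribed vertices, because the cycle built in Lemma 11 need not pass through them. It would be interesting to know whether Long Directed $(s,t)$-Path admits the same running time.

## References

- Ajaykrishnan E S, D. Lokshtanov, S. Saurabh, and J. Xue. After ETH: Subexponential parameterized algorithms for undirected paths and cycles. arXiv:2612.13406, 2026.
- I. Ben-Eliezer, M. Krivelevich, and B. Sudakov. The size Ramsey number of a directed path. *Journal of Combinatorial Theory, Series B*, 102, 2012.
- E. Eiben, T. Koana, and M. Wahlström. Determinantal sieving. In *SODA*, 2024. arXiv:2304.02091.
- F. V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM*, 63(4), 2016.
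- F. V. Fomin, D. Lokshtanov, F. Panolan, S. Saurabh, and M. Zehavi. Long directed $(s,t)$-path: FPT algorithm. *Information Processing Letters*, 140:8–12, 2018.
- L. Friedman and M. Krivelevich. Cycle lengths in expanding graphs. *Combinatorica*, 41, 2021.
- H. N. Gabow and S. Nie. Finding a long directed cycle. *ACM Transactions on Algorithms*, 4(1), 2008.
- D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.
- I. Koutis and R. Williams. Limits and applications of group algebras for parameterized problems. *ACM Transactions on Algorithms*, 12(3), 2016.
- L. Levine and Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 30, 2009.
- J. Nederlof. Weighted $k$-path and other problems in almost $O^*(2^k)$ deterministic time via dynamic representative sets. arXiv:2512.08583, 2025.
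- K. Tian and M. Xiao. A faster deterministic algorithm for kidney exchange via representative set. arXiv:2603.18471, 2026.
- R. Williams. Finding paths of length $k$ in $O^*(2^k)$ time. *Information Processing Letters*, 109:315–318, 2009.
- M. Zehavi. A randomized algorithm for long directed cycle. *Information Processing Letters*, 116(6):419–422, 2016.
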